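\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\KE}{\textsc{Kidney Exchange}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\BPP}{\mathsf{BPP}}
\newcommand{\caveat}{\mathsf{NP}\subseteq\mathsf{coNP}/\mathrm{poly}}
\newcommand{\GG}{\mathcal G}
\newcommand{\BB}{\mathcal B}

\title{Inapproximability of Kidney Exchange with Chains of Bounded Length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the \KE{} problem, we cover as many recipients as possible in a directed graph by disjoint cycles of length at most $\ell_c$ and chains of length at most $\ell_p$, where every chain starts at an altruistic donor. Exchange programs keep their cycles very short but may allow much longer chains. We show that the chain cap alone forces the approximation ratio to grow polynomially. Unless $\NP\subseteq\BPP$, for every sufficiently large constant $\ell_p$ and every $\ell_c\le\ell_p^{3/4}$, every polynomial-time algorithm has ratio $\Omega(\ell_p^{1/4}/\log^{5/2}\ell_p)$. This holds in particular for $\ell_c\in\{0,2,3\}$, and for graphs with in-degree and out-degree at most two. Under the same assumption, our construction gives the lower bound $\ell_p^{1/3-o(1)}$ when recipients have weights in $\{0,1\}$ and $\ell_c\le\ell_p^{2/3}$, and the lower bound $q^{1/5-o(1)}$ for packing directed paths on a constant number $q$ of vertices. Finally, we show that \KE{} with $\ell_p=\ell_c$ has no polynomial kernel in the number of recipients served, unless $\caveat$. This answers a question of Maiti and Dey.
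\end{abstract}

\section{Introduction}

A patient who needs a kidney often has a willing donor who is medically incompatible. A kidney exchange program pools such pairs, so that the donor of one pair can give to the recipient of another. The \emph{clearing problem} is to choose the transplants so that as many recipients as possible are served.

Transplants are arranged in cycles and in chains. The surgeries of a cycle take place simultaneously, so a cycle usually has two or three pairs. A chain starts at an altruistic donor and can be considerably longer. The extra length matters: on data from a nationwide exchange, Dickerson, Procaccia, and Sandholm~\cite{DPS12} found that solutions keep improving as the chain cap grows to 13 and beyond. The natural regime therefore has a small cycle cap $\ell_c$ and a larger, but still bounded, chain cap $\ell_p$.

The standard approximation algorithms treat every cycle and chain as an abstract set, and their ratio grows linearly with $\ell_p$. There are good reasons to hope for much more. A prefix of a chain is again a chain. Two chains that meet can exchange their continuations, as paths in a flow do. Indeed, if the graph is layered and the altruists form the first layer, then a minimum-cost flow gives an optimal solution. So is there an algorithm whose ratio does not depend on $\ell_p$, perhaps with a running time that depends on $\ell_p$ arbitrarily? We show that, unless $\NP\subseteq\BPP$, even the ratio $\ell_p^{o(1)}$ is impossible.

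\subsection{Related Work}

Abraham, Blum, and Sandholm~\cite{ABS07} proved that clearing is $\NP$-hard with cycles of length three. Belmonte et al.~\cite{BHK22} studied the hardness of the related problem of packing paths of fixed length between terminals. For cycles of length at most three, Bir\'o, Manlove, and Rizzi~\cite{BMR09} proved $\mathsf{APX}$-hardness, and Luo et al.~\cite{LTWZ16} obtained the explicit factor $698/697$.

For constant caps, listing all cycles and chains gives an instance of weighted $d$-set packing with $d=\max\{\ell_c,\ell_p+1\}$. Hajiaghayi and Mittal~\cite{HM26} approximate that problem within $(1/4+o(1))d$. They also prove a matching lower bound under randomized reductions, improving on Lee, Svensson, and Thiery~\cite{LST24}. Guruswami and Lee~\cite{GL15} proved almost linear hardness for packing copies of any fixed 2-connected undirected graph, and they singled out path packing as open. These reductions need to control which sets are feasible. They do not carry over to chains, since intersecting chains recombine into new ones.

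The closest predecessor of our main result is due to Bj\"orklund, Husfeldt, and Khanna~\cite{BHK04}. They showed that the longest directed path is $\NP$-hard to approximate within $n^{1-\varepsilon}$ in $n$-vertex graphs. This concerns one chain whose cap grows with the input. For a constant cap, a single best chain can be found by enumeration, so any hardness must come from the interaction of many chains. We know of no earlier lower bound on the ratio that grows with a constant chain cap while the cycle cap stays fixed.

Our starting point is the paper of Maiti and Dey~\cite{MD22}. They gave parameterized algorithms, kernelization bounds, and an approximation algorithm for cycles of length at most three without chains. Their questions about treewidth and vertex types were answered by H\'ebert-Johnson et al.~\cite{HLSS24}. They also asked whether there is a polynomial kernel in the solution size when $\ell_p=\ell_c$. Their own kernel lower bound forbids cycles, as does that of Banik et al.~\cite{BBDS26}. Bentert, Fomin, and Golovach~\cite{BFG24} proved a closely related kernel lower bound for vertex-disjoint shortest paths parameterized by total length.

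\subsection{Contribution}

Our main result is that, unless $\NP\subseteq\BPP$, \KE{} has no polynomial-time approximation with ratio $o(\ell_p^{1/4}/\log^{5/2}\ell_p)$ for constant caps with $\ell_c\le\ell_p^{3/4}$ [Theorem~\ref{thm:main}]. Thus, under this assumption, the best ratio for any fixed $\ell_c$ is $\ell_p^{\Theta(1)}$. We do not determine the exponent. Since the caps and the maximum degree are constants, the bound also applies to algorithms whose running time, including its exponent, depends arbitrarily on these parameters.

The same construction gives the exponent $1/3$ when only designated recipients count and $\ell_c\le\ell_p^{2/3}$ [Theorem~\ref{thm:weighted}]. It gives the exponent $1/5$ for the directed version of the path packing problem of Guruswami and Lee [Theorem~\ref{thm:paths}].

By a separate and shorter argument, we answer the kernelization question of Maiti and Dey negatively, unless $\caveat$ [Theorem~\ref{thm:kernel}].

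Our main reduction starts from a theorem of Chan~\cite{Chan16}, and it splits constraints into their accepting assignments as in~\cite{FGLSS96}. The forcing argument in Lemma~\ref{lem:ladder} is a simple form of the one behind the switches of Fortune, Hopcroft, and Wyllie~\cite{FHW80}, which are also used in~\cite{BHK04}. The new ingredient is a network in which a few chains that make inconsistent choices cut off almost all other chains.

\section{Preliminaries}

We write $[n]=\{1,\ldots,n\}$. Logarithms have base two.

\subsection{Graph Theoretic Terminologies}

A \emph{compatibility graph} is a directed graph $\GG$ without self-loops, together with a set $\BB$ of \emph{altruists}, which have no incoming edges. The other vertices are \emph{recipients}. Paths and cycles are directed and simple, their \emph{length} is their number of edges, and \emph{disjoint} means vertex-disjoint. A \emph{chain} is a path that starts at an altruist, so its length equals the number of recipients on it. We denote the maximum degree of the underlying undirected graph by $\Delta$.

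\begin{definition}[\KE]
Given $(\GG,\BB,\ell_p,\ell_c)$, find a disjoint collection of chains of length at most $\ell_p$ and cycles of length at most $\ell_c$ that covers the largest number of recipients. The decision version asks whether at least $t$ recipients can be covered.
\end{definition}

\subsection{Approximation and Parameterized Complexity}

An algorithm has \emph{ratio} $\alpha\ge1$ if it returns a feasible solution whose value is at least $1/\alpha$ times the optimum. A randomized algorithm must do so with probability at least $2/3$.

We use the following theorem of Chan~\cite{Chan16}. For every $K\ge3$, there is a predicate $C\subseteq\{0,1\}^K$ with $|C|\le2K$ such that the following is $\NP$-hard for every $\varepsilon>0$. Given a list of constraints, each applying $C$ to $K$ literals, distinguish lists in which a $1-\varepsilon$ fraction can be satisfied from lists in which at most a $|C|/2^K+\varepsilon$ fraction can be satisfied.

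A \emph{term} is a conjunction of $K$ literals.

\begin{lemma}\label{lem:chan}
Fix $K\ge3$ and let $g=2^K$. Given a list $\Phi$ of $N$ terms, where $g$ divides $N$, it is $\NP$-hard to distinguish the following cases.
\begin{itemize}
\item \textsc{yes}: some assignment satisfies at least $N/(4K)$ terms.
\item \textsc{no}: every assignment satisfies at most $2N/g$ terms.
\end{itemize}
\end{lemma}

\begin{proof}
Apply Chan's theorem with $\varepsilon=1/g$. Replace each constraint by $|C|$ terms, one for each element of $C$. An assignment satisfies exactly one of these terms if it satisfies the constraint, and none otherwise. Both thresholds are therefore divided by $|C|$. Finally, repeat each term $g$ times.
\end{proof}

We regard repeated terms as distinct.

A \emph{polynomial kernel} is a polynomial-time algorithm that replaces an instance by an equivalent one of size polynomial in the parameter. A \emph{cross-composition} takes many instances of an $\NP$-hard problem and outputs, in polynomial time, one instance that is positive exactly when some input is positive. Its parameter must be polynomial in the size of the largest input and the logarithm of the number of inputs. A problem with a cross-composition has no polynomial kernel unless $\caveat$~\cite{BJK14}.

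\section{Results}

\subsection{Inapproximability Result}

\begin{theorem}\label{thm:main}
There is a constant $c>0$ such that the following holds for every sufficiently large fixed $\ell_p$ and every $\ell_c\le\ell_p^{3/4}$. Unless $\NP\subseteq\BPP$, \KE{} with caps $\ell_p$ and $\ell_c$ has no polynomial-time algorithm with ratio
\[
c\,\frac{\ell_p^{1/4}}{\log^{5/2}\ell_p},
\]
even on graphs with in-degree and out-degree at most two.
\end{theorem}

We first describe the idea. The chains travel along parallel \emph{lanes} through a sequence of \emph{stages}. In each stage, every term of $\Phi$ offers one long detour, which we call a \emph{ladder}. Almost all recipients lie on these detours. A chain that takes a detour and comes back must occupy the whole ladder, and the ladder runs across many lanes. A lane can avoid the occupied ladders if their terms are consistent. Two ladders with opposite literals can cut it.

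In the \textsc{no} case, any large set of terms has many inconsistencies, so occupying many ladders cuts almost all lanes. The difficulty is that a chain can use an unoccupied ladder to jump around a cut. We therefore bundle the lanes, so that a ladder crosses many lanes in a row but offers only a constant number of ways out of the bundle. The bundles split repeatedly along a binary forest, and we show that only few of them can be reached without jumping.

Fix $K\ge6$ and an instance $\Phi$ from Lemma~\ref{lem:chan}. Table~\ref{tab} lists the parameters, all of which are integers. Among them, only $P$ and $k$ depend on $N$.

\begin{table}[ht]
\centering
\begin{tabular}{|l|l|l|}
\hline
Definition & Role & Order\\
\hline
$g=2^K$ & ladders attached to a lane & \\
$T$, the power of two in $[9Kg,18Kg)$ & largest size of a test & $\Theta(Kg)$\\
$D=2T(1+\log T)$ & occurrences in a checker & $\Theta(K^2g)$\\
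$w=2^h$, the power of two in $[gD,2gD)$ & leaves of a tree & $\Theta(K^2g^2)$\\
$\rho=4Kw/g$ & lanes per term & $\Theta(K^3g)$\\
$W=3\rho gD(h+1)$ & bound on the vertices of a lane & $\Theta(K^6g^3)$\\
$P=4KN/g$ & number of trees & \\
$k=Pw=\rho N$ & number of lanes and altruists & \\
\hline
\end{tabular}
\caption{Parameters of the reduction.}\label{tab}
\end{table}

\subsubsection*{A forest of checkers}

An \emph{occurrence} is one of the $KN$ positions of literals in $\Phi$. Let $d_v$ be the number of occurrences of the variable $v$. We may assume that $d_v>0$ for all $v$.

A \emph{test of size $s$} consists of a variable $v$ and a list of $2s$ occurrences of $v$, with repetitions allowed. The positive occurrences in the list form one \emph{side} of the test, and the negative occurrences form the other. A set $S$ of terms \emph{closes} the test if both sides contain an occurrence that lies in a term of $S$.

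A \emph{checker} is a sequence consisting of $T/s$ tests of size $s$ for every $s\in\{1,2,4,\ldots,T\}$. It has $2T-1$ tests and lists $D$ occurrences in total. The set $S$ \emph{closes} the checker if it closes at least one of its tests. Otherwise the checker is \emph{open}.

In a \emph{random checker}, the tests are independent. A test of size $s$ picks $v$ with probability $d_v/(KN)$, and then picks $2s$ occurrences of $v$ independently and uniformly.

\begin{lemma}\label{lem:checker}
Let $\Phi$ be a \textsc{no} instance and let $S$ be a set of $4N/g$ terms. A random checker is open for $S$ with probability at most $1/16$.
\end{lemma}

\begin{proof}
Let $p_v$ and $n_v$ count the positive and negative occurrences of $v$ in $S$. Put $\mu_v=\min\{p_v,n_v\}/d_v$. Setting each variable according to its majority sign in $S$ falsifies at most $\sum_v\min\{p_v,n_v\}$ terms of $S$. This assignment satisfies at most $2N/g$ terms, so the sum is at least $2N/g$. For the random variable $v$ of a test, we get
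\[
\mathbb E[\mu_v]\ge\frac{2}{Kg}\ge\frac{18}{T}.
\]
Below, $s$ ranges over $1,2,4,\ldots,T$. Let $\pi_s=\Pr[\mu_v\ge1/s]$. Every $\mu\in[0,1]$ satisfies $\mu\le1/T+\sum_{s:\,\mu\ge1/s}2/s$. Taking expectations gives $\sum_s(T/s)\pi_s\ge17/2$.

Suppose that a test of size $s$ picks a variable with $\mu_v\ge1/s$. Its first $s$ samples include a positive occurrence from $S$ with probability at least $1-1/e$. Independently, its last $s$ samples include a negative occurrence from $S$ with at least the same probability. As $(1-1/e)^2>1/3$, a test of size $s$ is closed with probability at least $\pi_s/3$. Hence the checker is open with probability at most
\[
\prod_s(1-\pi_s/3)^{T/s}\le e^{-17/6}<\frac1{16}.\qedhere
\]
\end{proof}

Take a forest of $P$ complete binary trees of height $h$, and place an independent random checker at every node. This is the only randomness in the reduction. A node is \emph{$S$-reachable} if the checkers at all its proper ancestors are open for $S$. The forest is \emph{good} if, for every set $S$ of at least $4N/g$ terms, fewer than $3P$ nodes are $S$-reachable.

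\begin{lemma}\label{lem:forest}
If $\Phi$ is a \textsc{no} instance, then the forest is good with probability at least $1/2$.
\end{lemma}

\begin{proof}
Enlarging $S$ can only shrink the set of reachable nodes. So it suffices to consider sets of size exactly $\sigma=4N/g$. Note that $\sigma\ge4$ and $P=K\sigma$.

Fix such a set $S$. Start a queue with the $P$ roots. Repeatedly remove a node, reveal its checker, and add its children if the checker is open. This examines exactly the $S$-reachable nodes. If at least $3P$ nodes are examined, then at least $P$ of the first $3P$ are open, because an open node adds at most two nodes.

By Lemma~\ref{lem:checker}, each revealed checker is open with probability at most $1/16$, conditioned on everything revealed earlier. So at least $3P$ nodes are reachable with probability at most
\[
\binom{3P}{P}16^{-P}\le2^{-P}=g^{-\sigma}.
\]
There are at most $(eN/\sigma)^\sigma=(eg/4)^\sigma$ choices of $S$. The total failure probability is at most $(e/4)^\sigma<1/2$.
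\end{proof}

\subsubsection*{The compatibility graph}

Let $L$ be a positive integer, to be chosen later. We construct a graph $\GG_L$. It has one \emph{lane} for each of the $k$ leaves of the forest. The lanes of a node are those of the leaves in its subtree. Partition the lanes into $\rho$ \emph{classes} of size $N$, and fix a bijection between each class and the terms. Thus every lane $i$ has a term $u(i)$, and every term has $\rho$ lanes.

The \emph{stage} for a given class is built in three steps.

\paragraph{Lanes.} Lane $i$ begins with an edge $a_i\to b_i$, and $a_i$ is its \emph{entry}. From $b_i$, the lane passes through the checkers on the path from the root to leaf $i$, and through the tests of each checker in order.

For each of these tests, the lane has its own \emph{fork} vertex and \emph{join} vertex. They are connected by two internally disjoint paths, one for each side of the test. If a side lists $j$ occurrences, its path is
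\[
\text{fork}\to y^1\to x^1\to y^2\to x^2\to\cdots\to y^j\to x^j\to\text{join},
\]
where all inner vertices are new. For $j=0$, this is a single edge. The edge $y^a\to x^a$ is the \emph{rung} of this lane for the $a$-th item on that side.

An edge leads from $b_i$ to the first fork, and from each join to the next fork. The last join is the \emph{exit} of the lane. We call all these vertices \emph{lane vertices}. Different lanes are disjoint.

\paragraph{Blocks.} Consider one item in the list of one test at a node $\nu$. It has one rung in each lane of $\nu$. These rungs form a \emph{block}. The block \emph{belongs} to the term that contains the listed occurrence. Each node has $D$ blocks, and the blocks partition the rungs.

\paragraph{Ladders.} For each term $u$, list all rungs in the blocks belonging to $u$ as $y_1\to x_1,\ldots,y_r\to x_r$, in such a way that \emph{the rungs of each block are consecutive}. Here $r=0$ is allowed. Let $i$ be the lane of the given class with $u(i)=u$, and put $x_0=a_i$ and $y_0=b_i$. Add $L$ new \emph{bonus vertices} $z_1,\ldots,z_L$ and the path
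\[
x_0\to x_1\to\cdots\to x_r\to z_1\to\cdots\to z_L\to y_r\to\cdots\to y_1\to y_0.
\]
This path is the \emph{ladder} of $u$, and it is \emph{attached} to lane $i$. Together with its rungs and the edge $a_i\to b_i$, it looks as follows.
\[
\begin{array}{ccccccccccc}
x_0&\to&x_1&\to&x_2&\to&\cdots&\to&x_r&\to&z_1\\
\downarrow&&\uparrow&&\uparrow&&&&\uparrow&&\vdots\\
y_0&\leftarrow&y_1&\leftarrow&y_2&\leftarrow&\cdots&\leftarrow&y_r&\leftarrow&z_L
\end{array}
\]

The graph $\GG_L$ consists of $\rho g$ stages in a row, with $g$ stages for each class. All stages use the same forest of checkers. The exit of each lane has an edge to the entry of the same lane in the next stage, if there is one. Each lane has one altruist, with an edge to its entry in the first stage.

All in-degrees and out-degrees are at most two. Each lane has $g$ ladders attached to it, so there are $kgL$ bonus vertices. In one stage, a lane has
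\[
2+(h+1)\bigl(2D+2(2T-1)\bigr)\le3D(h+1)
\]
vertices, since $4T\le D$. Hence a lane has at most $W$ lane vertices over all stages, and $\GG_L$ has at most $kW$ lane vertices. For fixed $K$ and $L$, the construction takes polynomial time.

\subsubsection*{Analysis of the construction}

\begin{lemma}\label{lem:yes}
Let $\Phi$ be a \textsc{yes} instance and let $gL\ge9KW$. For every choice of checkers, $\GG_L$ has at least $k/(8K)$ disjoint chains, each of which has length at most $2gL$ and contains $gL$ bonus vertices.
\end{lemma}

\begin{proof}
Fix an assignment that satisfies at least $N/(4K)$ terms. Then $u(i)$ is satisfied for at least $k/(4K)$ lanes $i$. For each such lane, start at its altruist and follow the lane through all stages. In each test, take the side whose literal is false. Whenever a ladder is attached to the lane, take it in place of the edge $a_i\to b_i$.

The rungs on a false side belong to unsatisfied terms. The ladders that we take belong to satisfied terms. So no vertex is used twice, and we obtain disjoint chains with $gL$ bonus vertices each.

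The ladders are pairwise disjoint and contain at most $kW$ lane vertices in total. Hence at most $k/(8K)$ of our chains have more than $8KW$ lane vertices on their ladders. Discard these chains. Each remaining chain has length at most $gL+8KW+W\le2gL$.
\end{proof}

We now consider arbitrary chains. A chain \emph{completes} a ladder if it contains the entire ladder as a subpath.

\begin{lemma}\label{lem:ladder}
A chain completes every ladder in which it visits a bonus vertex, with at most one exception.
\end{lemma}

\begin{proof}
The chain can enter the bonus vertices of a ladder only from $x_r$. Unless it ends among them, it contains the part of the ladder from $x_r$ to $y_r$.

Suppose that it contains the part from $x_j$ to $y_j$ for some $j\ge1$. The in-neighbors of $x_j$ are $x_{j-1}$ and $y_j$. Since $y_j$ comes later on the chain, the predecessor of $x_j$ is $x_{j-1}$. The out-neighbors of $y_j$ are $y_{j-1}$ and $x_j$. Since $x_j$ comes earlier, the chain either ends at $y_j$ or continues to $y_{j-1}$.

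By induction, the chain either completes the ladder or follows it from $z_1$ until the chain ends. The latter can happen for only one ladder.
\end{proof}

The next lemma is the central step.

\begin{lemma}\label{lem:cut}
Suppose that the forest is good. If a family of disjoint chains completes at least $4N/g$ ladders of a stage, then at most $16k/g$ of its chains visit an exit of that stage.
\end{lemma}

\begin{proof}
All blocks and ladders below are those of the given stage. Let $S$ be the set of terms whose ladders are completed. Call a block \emph{occupied} if it belongs to a term of $S$. Let $Z$ consist of the following vertices:
\begin{enumerate}
\item the $N$ entries at which a ladder begins;
\item for each block of each $S$-reachable node, the ends of its first and last rung in the order of its ladder;
\item the exit of each lane whose leaf is $S$-reachable.
\end{enumerate}
Fewer than $3P$ nodes are $S$-reachable. Also $w\ge gD$ and $\rho\ge g$, so $PD\le k/g$ and $N\le k/g$. Therefore
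\[
|Z|\le N+3P(4D+1)\le N+15PD\le16k/g.
\]
It suffices to show that a chain $Q$ of the family that avoids $Z$ visits no exit. Such a chain completes no ladder of the stage. Every vertex of an occupied block therefore lies on another chain, and so $Q$ avoids all occupied blocks.

Define a vertex set $X$ as follows. It contains $a_i$ and $b_i$ for every lane $i$. For each $S$-reachable node, it also contains the following vertices from all lanes of that node:
\begin{itemize}
\item all vertices of the tests that precede the first test closed by $S$, or of all its tests if none is closed;
\item in the first closed test, if there is one, the forks and, on each side, the blocks that precede the first occupied block of that side.
\end{itemize}
Both sides of a closed test have an occupied block, so this is well defined. Each block lies entirely inside or entirely outside $X$. Every exit in $X$ belongs to $Z$.

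We claim that every edge leaving $X$ has its tail in $Z$ or its head in an occupied block. First consider an edge along a lane. The edges $a_i\to b_i$ stay in $X$. So do the edges out of $b_i$, because roots are reachable. Within a checker, an edge along a lane leaves $X$ only by entering an occupied block. If the last join of a checker lies in $X$, then the checker is open and its node is reachable. This join is then either an exit in $Z$, or it leads to a first fork of a reachable child, which lies in $X$.

Next consider a ladder edge whose tail lies in $X\setminus Z$. The tail is not an entry, so it lies in a block of a reachable node, on neither the first nor the last rung. The rungs of a block are consecutive in their ladder. The head therefore lies in the same block, and hence in $X$. This proves the claim.

The chain $Q$ can enter the stage only at an entry, which lies in $X$. By the claim, it never leaves $X\setminus Z$ afterwards. So it visits no exit.
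\end{proof}

\begin{lemma}\label{lem:no}
Suppose that the forest is good. From every family of disjoint chains in $\GG_L$, one can remove at most $16k/g$ chains so that the remaining chains cover at most $6kL$ bonus vertices.
\end{lemma}

\begin{proof}
Call a stage \emph{busy} if the family completes at least $4N/g$ of its ladders. If there is a busy stage, remove the chains that visit an exit of the first one. By Lemma~\ref{lem:cut}, we remove at most $16k/g$ chains. The remaining chains visit no later stage.

We count the ladders in which the remaining chains visit bonus vertices. At most $\rho g\cdot4N/g=4k$ ladders are completed in stages that are not busy. At most $N\le k$ are completed in the first busy stage. There are at most $k$ chains, so Lemma~\ref{lem:ladder} leaves at most $k$ further ladders. Each of these at most $6k$ ladders has $L$ bonus vertices.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
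Choose the largest $K$ with $2gW\le\ell_p$, and set $L=W$. For large $\ell_p$, we have $K\ge6$ and hence $gL\ge9KW$. Since $gW=\Theta(K^6 2^{4K})$, the maximality of $K$ gives
\[
\ell_p=\Theta(gW),\qquad K=\Theta(\log\ell_p),\qquad g=\Theta\bigl(\ell_p^{1/4}/K^{3/2}\bigr).
\]
In particular, $L=\Theta(\ell_p^{3/4}K^{3/2})$ exceeds $\ell_c$ for large $\ell_p$. A cycle through a bonus vertex contains all $L$ bonus vertices of its ladder. So no feasible cycle contains a bonus vertex.

If $\Phi$ is a \textsc{yes} instance, then by Lemma~\ref{lem:yes} the optimum in $\GG_L$ is at least $kgW/(8K)$.

Suppose that $\Phi$ is a \textsc{no} instance and the forest is good. A feasible solution covers at most $kW$ lane vertices. By Lemma~\ref{lem:no}, it covers at most $6kW+(16k/g)\ell_p$ bonus vertices. Its value is thus at most
\[
U=7kW+16k\ell_p/g=O(kW).
\]

The two bounds differ by a factor $\Omega(g/K)=\Omega(\ell_p^{1/4}/\log^{5/2}\ell_p)$. Run an algorithm with a smaller ratio on $\GG_L$, and accept if it returns a feasible solution of value greater than $U$. We accept a \textsc{yes} instance with probability at least $2/3$. By Lemma~\ref{lem:forest}, we accept a \textsc{no} instance with probability at most $1/2$. Repetition and Lemma~\ref{lem:chan} now give $\NP\subseteq\BPP$.
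\end{proof}

\subsection{Weighted Recipients and Path Packing}

Exchange programs often give priority to some recipients, such as those who are highly sensitized. If we maximize the total weight of the covered recipients, then the lanes need not contribute to the objective, and the lower bound improves.

\begin{theorem}\label{thm:weighted}
Let $\ell_p$ be a sufficiently large constant and let $\ell_c\le\ell_p^{2/3}$. Unless $\NP\subseteq\BPP$, every polynomial-time algorithm for \KE{} with recipient weights in $\{0,1\}$ has ratio $\Omega(\ell_p^{1/3}/\log^{10/3}\ell_p)$.
\end{theorem}

\begin{proof}
Set $L=9KW/g$, which is an integer, and choose the largest $K$ with $2gL\le\ell_p$. Then $\ell_p=\Theta(gL)=\Theta(K^7g^3)$, and $L=\Theta(\ell_p^{2/3}K^{7/3})$ exceeds $\ell_c$. In $\GG_L$, give weight one to the bonus vertices and weight zero to the other recipients. Feasible cycles then have weight zero.

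In the \textsc{yes} case, the optimum is at least $kgL/(8K)$ by Lemma~\ref{lem:yes}. For a good forest, it is at most $6kL+16k\ell_p/g=O(kL)$ by Lemma~\ref{lem:no}. The gap is $\Omega(g/K)=\Omega(\ell_p^{1/3}/\log^{10/3}\ell_p)$, and we conclude as in Theorem~\ref{thm:main}.
\end{proof}

In \textsc{Directed $q$-Path Packing}, we seek the largest number of disjoint paths on exactly $q$ vertices in a directed graph. The paths may start anywhere.

\begin{theorem}\label{thm:paths}
Let $q$ be a sufficiently large constant. Unless $\NP\subseteq\BPP$, every polynomial-time algorithm for \textsc{Directed $q$-Path Packing} has ratio $\Omega(q^{1/5}/\log^{11/5}q)$.
\end{theorem}

\begin{proof}
Choose the largest $K$ with $g^2W\le q$, so that $q=\Theta(K^6g^5)$. Take $\GG_L$ with $L=W$. For each altruist, add a path of new vertices that leads to it. This \emph{stem} has $q-gW$ vertices, including the altruist.

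In the \textsc{yes} case, each chain of Lemma~\ref{lem:yes} has length at least $gW$. Together with its stem, it contains a path on $q$ vertices. So the optimum is at least $k/(8K)$.

Now suppose that the forest is good, and consider any packing. There are at most $kgW+kW\le2kgW$ vertices outside the stems. Hence at most $2kgW/q\le2k/g$ paths avoid the stems. Every other path starts in a stem and continues from its altruist as a chain of length at least $gW$. By Lemma~\ref{lem:no}, all but at most $16k/g$ of these chains together cover at most $6kW$ bonus vertices. They also cover at most $kW$ lane vertices, so there are at most $7k/g$ of them.

The packing thus has at most $25k/g$ paths. The gap is at least $g/(200K)=\Omega(q^{1/5}/\log^{11/5}q)$, and we conclude as before.
\end{proof}

\subsection{Kernelization Result}

We turn to the question of Maiti and Dey. In this section, the caps are part of the input.

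\begin{theorem}\label{thm:kernel}
Unless $\caveat$, \KE{} restricted to $\ell_p=\ell_c$ has no polynomial kernel parameterized by $t$, or even by $t+\Delta+\ell_p+\ell_c$.
\end{theorem}

\begin{proof}
We give a cross-composition from \textsc{3-Sat} with three distinct variables in each clause. By adding unused variables and repeating clauses and formulas, we may assume that the inputs are $\varphi_z$ for $z\in\{0,1\}^d$ with $d\ge1$, each with $n$ variables and $n$ clauses. Let $M=d+n$.

\textbf{Construction.} Take trees $H_1,\ldots,H_M$ and $V_1,\ldots,V_M$, directed away from their roots, with all leaves at depth $M$. We specify them by the choices that a root-to-leaf path makes. In $H_i$ and $V_i$, each of the first $\min\{i,d\}$ steps chooses a bit. If $i>d$, then step $d+1$ chooses a truth value in $H_i$ and an element of $[3]$ in $V_i$. All other steps offer no choice. Label each vertex by the sequence of choices that leads to it.

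For $i,j\in[M]$, let \emph{cell} $(i,j)$ consist of the vertices of $H_i$ at depth $j$ and the vertices of $V_j$ at depth $i$. Inside each cell, we identify pairs of vertices as follows.
\begin{itemize}
\item If $b=\min\{i,j\}\le d$, then all labels in the cell are strings of $b$ bits. Identify a vertex of $H_i$ with a vertex of $V_j$ when their labels differ exactly in the last bit.
\item If $i,j>d$, identify the vertex $(z,\beta)$ of $H_i$ with the vertex $(z,a)$ of $V_j$ when giving variable $i-d$ the value $\beta$ falsifies the $a$-th literal of clause $j-d$ of $\varphi_z$.
\end{itemize}
Each vertex is identified with at most one other vertex.

For each of the $2M$ trees, add a \emph{return tree}. It has new internal vertices and in-degrees at most two, and it leads from every leaf back to the root in exactly $M+2$ steps. This is possible because there are at most $3\cdot2^d$ leaves. Set
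\[
\BB=\emptyset,\qquad\ell_p=\ell_c=2M+2,\qquad t=2M(2M+2).
\]
The construction takes polynomial time. We have $\Delta\le8$, so the combined parameter is $O((n+d)^2)$.

\textbf{Feasible cycles.} Apart from the edges at roots, an edge of $H_i$ goes from a cell $(i,j)$ to $(i,j+1)$, and an edge of $V_j$ goes from $(i,j)$ to $(i+1,j)$. Every cycle must therefore traverse a return tree. Two traversals need $2M+4$ edges, so a feasible cycle makes exactly one.

Suppose that it uses the return tree of $H_i$. The rest of the cycle goes from the root of $H_i$, through cell $(i,1)$, to cell $(i,M)$. The first coordinate never decreases, so this part uses only edges of $H_i$. The case of $V_j$ is symmetric. Thus the feasible cycles are exactly the root-to-leaf paths of the $2M$ trees, each closed by its own return tree, and they all have length $2M+2$. Consequently, $t$ recipients can be covered if and only if we can choose disjoint root-to-leaf paths in all $2M$ trees.

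\textbf{Equivalence.} Suppose that such paths exist. We show by induction on $b\le d$ that the paths in all trees of index at least $b$ agree on their first $b$ bits. Assume that they agree on the first $b-1$ bits. For every $j\ge b$, disjointness in cell $(b,j)$ forces $V_j$ to choose the same $b$-th bit as $H_b$. For every $i\ge b$, cell $(i,b)$ forces $H_i$ to choose the same $b$-th bit as $V_b$. This completes the induction.

Hence all trees of index greater than $d$ choose the same string $z$. The trees $H_{d+1},\ldots,H_M$ choose an assignment, and the trees $V_{d+1},\ldots,V_M$ choose one literal from each clause of $\varphi_z$. By disjointness, none of these literals is false. So $\varphi_z$ is satisfiable.

Conversely, suppose that $\varphi_z$ is satisfiable. Let every tree take its bits from $z$. Make the remaining choices according to a satisfying assignment and one true literal in each clause. The resulting paths are disjoint.
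\end{proof}

\section{Conclusion and Open Questions}

We have shown that, unless $\NP\subseteq\BPP$, the best approximation ratio for \KE{} grows polynomially with a constant chain cap. This holds even if cycles are short or forbidden and every vertex has at most two in-neighbors and two out-neighbors. We have also ruled out a polynomial kernel for equal caps, unless $\caveat$.

The main open question is the right exponent in Theorem~\ref{thm:main}. It would also be interesting to make the reduction deterministic, for which an explicit good forest would suffice. Finally, Lemma~\ref{lem:ladder} depends on the directed cycles formed by a ladder and its rungs, although no solution may use these cycles. Does \KE{} on acyclic graphs admit a ratio that is independent of $\ell_p$?

\end{document}
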